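# Stabilized ADMM for Sparse PCA: PSPACE-Hardness of Convergence and a Sharp Threshold for One Component

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stabilized ADMM (SADMM) of Tan et al. solves $\ell_1$-penalized sparse PCA with two penalties: $\rho$ for the manifold step and $\gamma$ for the shrinkage step. Its convergence theorem assumes only $\|\mathbf X^{\mathsf T}\mathbf X\|_F\le\rho$. We show that this assumption is insufficient and study how far the theorem can be repaired, for constant penalties and exactly solved subproblems. For all fixed rational $\rho\ge\gamma>0$, deciding whether the method converges from its SVD initialization is PSPACE-hard. This holds with one component, unique subproblem solutions, and arbitrarily small $\|\mathbf X^{\mathsf T}\mathbf X\|_F$ and sparsity weight $\lambda$. It includes classical manifold ADMM, where $\rho=\gamma$. With $d$ features, even a convergent run can keep a constant constraint residual for $2^{d^{\Omega(1)}}$ iterations. For one component we also locate the threshold. If $\gamma>\lambda\sqrt d$, a sufficiently large $\rho$ gives convergence at a polynomial rate whenever the initial multiplier is zero. If $\gamma<\lambda\sqrt d$, the hardness persists however large $\rho$ is.

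**Index Terms**—Sparse principal component analysis, Stiefel manifold, ADMM, PSPACE-hardness, Lower bounds

## 1 Introduction

Sparse principal component analysis (SPCA) looks for directions of large variance that involve few features. For a data matrix $\mathbf X$ with $d$ columns, a standard formulation, which goes back to [2], is

$$\min_{\mathbf V\in\mathbb R^{d\times r}}\ -\tfrac12\|\mathbf X\mathbf V\|_F^2+\lambda\|\mathbf V\|_1,\quad\text{s.t. }\mathbf V^{\mathsf T}\mathbf V=\mathbf I.\tag{1}$$

The Alternating Direction Method of Multipliers (ADMM) treats the constraint and the $\ell_1$ term in separate steps, but it is sensitive to its penalty. Tan et al. [1] therefore gave the two steps different penalties. Their stabilized ADMM (SADMM) allows a large $\rho$ in the manifold step and keeps the shrinkage level $\lambda/\gamma$ fixed. Theorem 2 of [1] asserts that the differences between successive iterates vanish whenever $\|\mathbf X^{\mathsf T}\mathbf X\|_F\le\rho$.

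A simple cycle, given in Section 4.1, contradicts this assertion. One might still hope to characterize the convergent instances by a better condition, or to prove that the runs which converge do so quickly. We show that the first is impossible with a polynomial-time condition unless P = PSPACE, and that the second is false. The reason is that SADMM can carry out any polynomial-space computation.

Our contributions are the following.

- For all fixed rational $\rho\ge\gamma>0$, we construct data on which SADMM, run exactly from the SVD initialization, simulates a given Boolean network. Deciding convergence is therefore PSPACE-hard. So is predicting the leading feature of a run that is known to converge.
- We obtain convergent runs whose constraint residual stays at least $1/3$ for $2^{d^{\Omega(1)}}$ iterations. This bound is unconditional.
- For $r=1$ and a zero initial multiplier, we prove convergence when $\kappa=\lambda\sqrt d/\gamma<1$ and $\rho$ is large enough. The constant $1$ is sharp. When $\|\mathbf X^{\mathsf T}\mathbf X\|_2\le\gamma$, the required penalty has exact order $\gamma/(1-\kappa)$ as $\kappa\uparrow1$.

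Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 constructs the hard data, and Section 6 concludes. The proofs are completed in the appendices.

## 2 Related Studies

Splitting methods for orthogonality constraints were proposed by Lai and Osher [3] and Kovnatsky et al. [4]. Chen et al. [5] noted that these methods lacked convergence guarantees. Several guarantees have since been obtained for modified iterations. Li et al. [6] smooth the regularizer, and Deng et al. [7] adapt the penalty and the dual step. Si et al. [8] obtain an $O(\varepsilon^{-2})$ bound for a single-loop method, under an assumption that covers the entrywise $\ell_1$ norm when $r=1$. Our convergence result concerns the unmodified two-penalty iteration and serves to show that the hardness result is tight.

The closest negative result is [9, Proposition A.1]. It gives a specially designed smooth loss on the $8\times4$ Stiefel manifold for which $\ell_1$-regularized ADMM fails to converge for every sufficiently large penalty. Xie et al. [10] give a two-cycle for a scalar composite problem. Our hard instances depend on the penalties, unlike that of [9]. On the other hand, they use the actual SPCA loss and its SVD initialization, and they give hardness of deciding convergence as well as lower bounds for convergent runs.

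Other work concerns global optimization. Li and Xia [11] prove NP-hardness of the $\ell_1$ relaxation of SPCA. Shu [12] proves NP-hardness of the unbalanced Procrustes problem, which has the form of the manifold step for general $r$. Our hardness has a different source, since for $r=1$ that step is a trust-region problem.

Predicting the output of a specific algorithm is known to be PSPACE-hard for the Lemke–Howson method [13], the simplex method [14] and $k$-means [15]. We follow this viewpoint. Computation by piecewise-linear networks [16] and by symmetric networks [17] is classical. So are steering an expanding map by small perturbations [18] and computing with coupled chaotic maps [19]. The work here is to realize a computation with a symmetric covariance matrix, exactly normalized iterates, and a starting point dictated by that same matrix.

## 3 Notations

Bold letters denote vectors and matrices, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathbf v_{\mathcal J}$ for the restriction of $\mathbf v$ to an index set $\mathcal J$. Scalar functions act entrywise, and $\operatorname{clip}(z)=\max(-1,\min(z,1))$. Let

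$$\boldsymbol\Sigma=\mathbf X^{\mathsf T}\mathbf X,\qquad s=\|\boldsymbol\Sigma\|,\qquad \tau=\frac\lambda\gamma,\qquad\kappa=\tau\sqrt d,\qquad\theta=\frac{\rho}{\rho+\gamma}.$$

For $r=1$, the objective in (1) is denoted by $F$. For a unit vector $\mathbf u$ and $\boldsymbol\omega\in\lambda\partial\|\mathbf u\|_1$, let

$$\mathbf q(\mathbf u,\boldsymbol\omega)=(\mathbf I-\mathbf u\mathbf u^{\mathsf T})(\boldsymbol\Sigma\mathbf u-\boldsymbol\omega).$$

The point $\mathbf u$ is *stationary* if this vector vanishes for some such $\boldsymbol\omega$.

## 4 SADMM on the Stiefel Manifold

Unless stated otherwise, $r=1$. Algorithm 1 is Algorithm 2 of [1] with $\rho_0=\rho_{\max}=\rho$, where $(\mathbf v,\mathbf y,\boldsymbol\omega)$ stands for $(\mathbf V,\boldsymbol\Upsilon,\boldsymbol\Omega)$. Its last two updates are the shrinkage and multiplier steps in closed form. The case $\rho=\gamma$ is classical manifold ADMM.

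> **Algorithm 1** SADMM with one component
>
> **Require:** $\mathbf X,\lambda,\rho,\gamma$ and $\mathbf y_0$. Set $\boldsymbol\omega_0=\mathbf 0$.
>
> **For** $t=0,1,\dots$
> 1. $\mathbf b_t=\rho\mathbf y_t-\boldsymbol\omega_t$.
> 2. $\mathbf v_{t+1}\in\arg\min_{\|\mathbf v\|=1}\ -\frac12\mathbf v^{\mathsf T}\boldsymbol\Sigma\mathbf v-\langle\mathbf b_t,\mathbf v\rangle$.
> 3. $\boldsymbol\omega_{t+1}=\lambda\operatorname{clip}\big((\boldsymbol\omega_t+\gamma\mathbf v_{t+1})/\lambda\big)$.
> 4. $\mathbf y_{t+1}=\mathbf v_{t+1}-(\boldsymbol\omega_{t+1}-\boldsymbol\omega_t)/\gamma$.

The *SVD initialization* takes $\mathbf y_0=\mathbf v_0$, a leading unit eigenvector of $\boldsymbol\Sigma$, and gives $\mathbf v_1=\mathbf v_0$. A run *converges* if $(\mathbf v_t,\mathbf y_t,\boldsymbol\omega_t)$ has a limit. By step 4, convergence requires the constraint residual $\|\mathbf v_t-\mathbf y_t\|$ to vanish. So does the weaker conclusion asserted in [1].

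We use the standard description of step 2.

**Lemma 1** ([20, Lemma 2.1])**.** *A unit vector $\mathbf v_{t+1}$ solves step 2 if and only if*

$$(\mu_t\mathbf I-\boldsymbol\Sigma)\mathbf v_{t+1}=\mathbf b_t\quad\text{for some }\mu_t\ge s.\tag{2}$$

It follows that $\|\mathbf b_t\|\le\mu_t\le\|\mathbf b_t\|+s$. The minimizer is unique when $\mu_t>s$, because the Lagrangian is then strictly convex.

### 4.1 A Cycle for Every $\rho$

Suppose that the leading eigenvalue is simple and $\|\mathbf v_0\|_\infty<\tau$. The SVD initialization gives $\mathbf y_1=\mathbf 0$ and $\boldsymbol\omega_1=\gamma\mathbf v_0$. By (2), $\mathbf v_2=-\mathbf v_0$, so $\mathbf y_2=\boldsymbol\omega_2=\mathbf 0$. Then $\mathbf v_3=\pm\mathbf v_0$ and the pattern repeats. Hence $\|\mathbf v_t-\mathbf y_t\|=1$ for all $t\ge1$, whatever $\rho$ is.

When $\kappa>1$, such data form a nonempty open set that is invariant under scaling. Thus Theorem 2(i) of [1] does not hold as stated.

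### 4.2 Convergence Analysis

The following criterion is used for both the upper and the lower bound.

**Lemma 2.** *There is an absolute constant $C_0\ge6$ with the following property. Let $t_0\ge1$ and $G>0$. Suppose that $s+\|\boldsymbol\omega_t\|\le G$ for all $t\ge t_0$, that $\|\mathbf b_{t_0}\|\ge2G$, and that*

$$\rho\ge\max\{\gamma,\ C_0G,\ C_0G^2/\gamma\}.$$

*Then the run converges, and $\mathbf v_t$ and $\mathbf y_t$ tend to the same stationary point. With $\mathbf q_t=\mathbf q(\mathbf y_t/\|\mathbf y_t\|,\boldsymbol\omega_t)$,*

$$\sum_{t\ge t_0+3}\big(\|\mathbf q_t\|^2+\rho^2\|\mathbf v_t-\mathbf y_t\|^2\big)\le C_0\rho^2G/\gamma.\tag{3}$$

**Theorem 1.** *Let $r=1$, $\kappa<1$ and $G=s+\lambda\sqrt d$. If*

$$\rho\ge\max\Big\{\gamma,\ \frac{C_0G}{1-\kappa},\ \frac{C_0G^2}{\gamma}\Big\},$$

*then Algorithm 1 converges to a stationary point from every $\mathbf y_0$, and (3) holds with $t_0=1$.*

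Both statements are proved in Appendix A. By (3), at most $C_0\rho^2G/(\gamma\varepsilon^2)$ of the summands exceed $\varepsilon^2$.

### 4.3 Complexity Analysis

A *network* consists of a map $T:\{\pm1\}^n\to\{\pm1\}^n$ and a starting point $\mathbf x^0$. Each output of $T$ depends on at most two inputs. We require $T_1\equiv1$, $x^0_1=1$ and $x^0_2=x^0_3=-1$. The *halting time* $H\in\{1,2,\dots,\infty\}$ is the first $j$ for which bit 2 or bit 3 of $T^j(\mathbf x^0)$ equals $+1$. The bits among these two that equal $+1$ at that step are *triggered*.

**Theorem 2.** *Fix rational numbers $\rho\ge\gamma>0$, $\kappa_0\ge\theta$ and $\varepsilon>0$. From a network one can compute, in polynomial time, rational $\mathbf X$ and $\lambda>0$ and disjoint sets $\mathcal J_2,\mathcal J_3\subset[d]$ such that*

$$\|\mathbf X^{\mathsf T}\mathbf X\|_F\le\varepsilon,\qquad\lambda\le\varepsilon,\qquad|\kappa-\kappa_0|\le\varepsilon.\tag{4}$$

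*The leading eigenvalue of $\boldsymbol\Sigma$ is simple, and Algorithm 1 with the SVD initialization behaves as follows.*

*(i) Every subproblem has a unique minimizer.*

*(ii) $\|\mathbf v_t-\mathbf y_t\|\ge1/3$ for $1\le t<3H+3$.*

*(iii) If $H<\infty$, the run converges to a stationary point supported in the union of the sets $\mathcal J_i$ of the triggered bits.*

**Corollary 1.** *Fix parameters as in Theorem 2, and consider runs from the SVD initialization on instances satisfying (4).*

*(a) Deciding whether the run converges is PSPACE-hard. The same holds for deciding whether successive differences vanish.*

*(b) Under the promise that the run converges, it is PSPACE-hard to decide whether the entries of largest magnitude of its limit lie in a given set of features.*

*(c) For infinitely many $d$, some convergent run has residual at least $1/3$ during its first $2^{d^{\Omega(1)}}$ iterations.*

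*Parts (a) and (c) also hold for SADMM with any fixed number $r$ of components.*

The proofs are in Appendix C. For $r=1$, the two-stage method of [1] ranks features by the magnitudes of their loadings. Part (b) therefore applies to its feature selection when the first stage is run to its limit.

The two theorems match in the following sense. For $\kappa_0\ge1$, hardness holds at every rational $\rho\ge\gamma$. For $1/2\le\kappa_0<1$, it holds whenever $\gamma\le\rho\le\gamma\kappa_0/(1-\kappa_0)$. Conversely, if $s\le\gamma$ and $\kappa<1$, Theorem 1 gives convergence for $\rho\ge4C_0\gamma/(1-\kappa)$.

## 5 Construction of the Hard Data

In this section and in Appendices B and C, implied constants depend only on the fixed parameters. By adding idle bits, we may assume that $n$ is sufficiently large. Put

$$m=n^3,\qquad \zeta=1/\theta\in(1,2],\qquad\psi(z)=\theta z-\operatorname{clip}(z),\qquad t_*=3H+3.$$

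The zeros of $\psi$ are $0$ and $\pm\zeta$. We will build a symmetric operator $\mathbf M$ and vectors $\mathbf z_t$ such that, for $1\le t<t_*$,

$$\mathbf z_{t+1}=\theta\mathbf z_t+\mathbf M\psi(\mathbf z_t),\qquad \|\mathbf z_{t+1}-\operatorname{clip}\mathbf z_t\|=\|\mathbf z_1\|=1/\tau.\tag{5}$$

These relations describe a run of SADMM whose multiplier $\mu_t$ is constant for $1\le t<t_*$, with $\tau\mathbf z_t=\mathbf y_t+\boldsymbol\omega_t/\gamma$.

We first work with *classes* of identical features. Each class has a positive weight, and inner products are weighted accordingly. In Section 5.4 the weights become multiplicities.

### 5.1 A Scalar Pulse

Let $c=\theta(m+1)$ and $a=m-c$. Both are $\Theta(m)$. Define

$$f(w)=\theta w+m\psi(w)=cw-m\operatorname{clip}(w),\qquad A(w)=-\frac wa,\qquad B_\beta(w)=\frac{w+\beta m}{c}.$$

For $|w|\le5$ and $|\beta|\le2$, we have $A(w)=O(1/m)$ and $B_\beta(w)=\beta\zeta+O(1/m)$. Since $\zeta>1$,

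$$f(A(w))=f(B_1(w))=f(B_{-1}(w))=w.\tag{6}$$

Put $\eta=(ac)^{-2}$ and $k=m/(c-\eta)$. Then $k=\zeta+O(1/m)$ and $f(k)=\eta k$.

A pulse has a *label* $(\alpha,\beta)\in\{\pm1\}\times\{0,\pm1,\pm2\}$ and a *type* $\sigma\in\{-1,0,1\}$. Its values in five *phases* are defined backwards:

$$p_0=\sigma k,\qquad p_4=B_\beta(p_0),\qquad (p_3,p_2)=\begin{cases}\big(A(p_4),\,B_1(A(p_4))\big),&\alpha=1,\\ \big(B_1(p_4),\,A(B_1(p_4))\big),&\alpha=-1,\end{cases}\qquad p_1=A(p_2).$$

The maps $B_1\circ A$ and $A\circ B_1$ have the same slope. Thus $p_2=\xi_\alpha-p_4/(ac)$, where $\xi_1=m/c$ and $\xi_{-1}=-m/(ac)$. Consequently,

$$p_1=f(p_0)+h(\alpha,\beta),\qquad h(\alpha,\beta)=-\xi_\alpha/a+\eta m\beta.$$

The function $h$ is affine in the label, with coefficients $O(1/m)$. We need three properties of pulses.

**A small input selects the label.** Let $\nu_{\pm1}=1/\theta$ and $\nu_0=-1/(1-\theta)$, so that $\nu_\sigma$ is the reciprocal of the slope of $\psi$ at $p_0$. A displacement of size $O(m^{-2})$ stays in the same linear piece. Hence

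$$\theta p_0+m\psi(p_0+\nu_\sigma h/m)=p_1.\tag{7}$$

**The pulse is orthogonal to its input.** Give the types the weights $\pi_{\pm1}=\theta/2$ and $\pi_0=1-\theta$. The three functions $1$, $\sigma$ and $\nu_\sigma$ are then pairwise orthogonal. Every $p_j$ is affine in $\sigma$, so

$$\sum_\sigma\pi_\sigma\nu_\sigma p_j=0\qquad(0\le j\le4).\tag{8}$$

This identity will let a symmetric matrix transmit information in one direction only.

**The pulse multiplies.** For $j\ne3$, $p_j$ is a function of $\alpha$ plus a function of $\beta$. In $p_3$, the coefficient of $\beta$ is $-m/(ac)$ if $\alpha=1$ and $m/c^2$ if $\alpha=-1$. Therefore

$$\sum_{\alpha,\beta=\pm1}\alpha\beta\sum_\sigma\pi_\sigma p_j=\begin{cases}\chi,&j=3,\\0,&j\ne3,\end{cases}\qquad\chi=-\frac{2m^2}{ac^2},\quad|\chi|=\Theta(1/m).\tag{9}$$

### 5.2 Simulation of the Network

A *unit* consists of three classes, one of each type, with weights $\pi_\sigma$. We use five *layers* $\ell\in\mathbb Z_5$. At any time a layer holds a state $\mathbf x$ of the network, which determines the labels of its units.

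- **Product cells.** For each $(i,i')\in[n]^2$, the layer has four units indexed by $g,g'\in\{\pm1\}$. Their labels are $(gx_i,g'x_{i'})$.
- **Alarm cells.** For each $i\in\{2,3\}$, the layer has eight units with $\alpha=1$. Their values of $\beta$ are $(1,1,1,1,-1,-1,-1,-1)$ if $x_i=-1$, and $(2,-2,0,0,0,0,0,0)$ if $x_i=1$.

All labels are affine in the state. When $x_1=1$, every Boolean function of two bits is a combination of at most four products $x_ix_{i'}$ with bounded rational coefficients. So if the layer of a unit $U$ holds $T(\mathbf x)$, the value of $h$ at its label can be written as

$$\sum_{i,i'}h_{Uii'}\,x_ix_{i'},\qquad h_{Uii'}=O(1/m).$$

Let $\mathbf n_U$ have entries $\nu_\sigma$ on $U$ and zero elsewhere. Let $\mathbf o_{\ell ii'}$ have entries $gg'$ on the product cell $(i,i')$ of layer $\ell$ and zero elsewhere. Define the self-adjoint operator

$$\mathbf K\mathbf w=\sum_{\ell}\sum_{U\text{ in layer }\ell}\ \sum_{i,i'}\frac{h_{Uii'}}{m\chi}\Big(\langle\mathbf o_{\ell-3,ii'},\mathbf w\rangle\,\mathbf n_U+\langle\mathbf n_U,\mathbf w\rangle\,\mathbf o_{\ell-3,ii'}\Big).\tag{10}$$

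It acts on $O(n^2)$ classes of weight $\Theta(1)$ and has entries $O(1/m)$. Hence $\|\mathbf K\|=O(1/n)\le1/2$.

Let $\mathbf x^{(t)}=\mathbf x^0$ for $t\le1$, and $\mathbf x^{(t)}=T(\mathbf x^{(t-3)})$ for $t\ge2$. At time $t\ge2$, layer $\ell$ is in phase $j=(t-\ell)\bmod5$ and holds $\mathbf x^{(t-j)}$. Let $\mathbf w_t$ assign to each class the corresponding value $p_j$, and put $\mathbf z_t=(\mathbf I+\mathbf K)\mathbf w_t$.

**Lemma 3.** *On the five layers, the following hold.*

*(i) $\mathbf w_{t+1}=\theta\mathbf w_t+m\psi(\mathbf z_t)$ for $2\le t<t_*$.*

*(ii) For $2\le t\le t_*$, every entry of $\mathbf z_t$ is within $O(1/m)$ of $\{0,\pm\zeta\}$, with one exception. At $t=t_*$, the units in phase 4 with $\beta=\pm2$ have entries $\pm2\zeta+O(1/m)$.*

*(iii) $\|\mathbf z_t-\operatorname{clip}\mathbf z_{t-1}\|^2$ is the same for all $3\le t\le t_*$.*

The proof is in Appendix B.

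### 5.3 Initialization and Normalization

Add six *padding classes*, on which $\mathbf K$ vanishes. They correspond to the choices

$$w_3\in\Big\{\frac m{c-1},\ \frac m{c+1}\Big\},\qquad w_2\in\{B_1(w_3),\ A(w_3),\ B_{-1}(w_3)\},$$

and they evolve by $w_{t+1}=f(w_t)$. The first value of $w_3$ is fixed by $f$, and the second alternates in sign. Parts (i) and (ii) of Lemma 3 hold for these classes too.

To define $\mathbf z_1$, split every class in two. If its entry in $\mathbf w_2$ is $w$, the two parts receive the fractions $(m\mp w)/(2m)$ of its weight and the values

$$z_1=\frac{w\pm m}{\theta(m+1/2)}=\pm\zeta+O(1/m).$$

Then $\mathbf z_1$ has mean zero on each class, and

$$m\psi(\mathbf z_1)=\mathbf w_2-\tfrac\theta2\mathbf z_1.\tag{11}$$

Let $N_1=\|\mathbf z_1\|^2$, and let $N_t=\|\mathbf z_t-\operatorname{clip}\mathbf z_{t-1}\|^2$ for $t\ge2$.

**Lemma 4.** *One can compute in polynomial time six padding weights in $[1,O(n^2)]$ for which all $N_t$ with $1\le t\le t_*$ have the same value $N$. The number $N$ and the weights of all parts are rational, with a common denominator $Q_0=n^{O(1)}$.*

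This is also proved in Appendix B.

### 5.4 The Data Matrix

Let $Q=Q_0^2N$, and replace each part of weight $\pi$ by $Q\pi$ features. This number is an integer. Put $\tau=1/(Q_0N)$ and $\lambda=\gamma\tau$. Squared norms are multiplied by $Q$, and $QN=\tau^{-2}$. This gives the norm conditions in (5).

The total weight is $\Theta(n^2)$. Hence $d=n^{O(1)}$, and every class has $\Omega(d/n^2)$ features. Since $\tau\|\mathbf z_1\|=1$,

$$\tau\sqrt d=\theta+O(1/m).\tag{12}$$

Let $\mathcal U\subset\mathbb R^d$ be the space of vectors that are constant on each unsplit class. Then $\mathbf z_1\perp\mathcal U$. On $\mathcal W=\mathcal U\oplus\mathbb R\mathbf z_1$, define $\mathbf M=m(\mathbf I+\mathbf K)$ on $\mathcal U$ and $\mathbf M\mathbf z_1=2m\mathbf z_1$. The recursion in (5) follows from (11) for $t=1$, and from Lemma 3(i) for $t\ge2$.

Finally, let $\bar\mu=2(\rho+\gamma)/m$ and

$$\boldsymbol\Sigma=\bar\mu\mathbf I-(\rho+\gamma)(\mathbf I+\mathbf M)^{-1}\ \text{ on }\mathcal W,\qquad\boldsymbol\Sigma=\mathbf 0\ \text{ on }\mathcal W^\perp.\tag{13}$$

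The eigenvalues of $\mathbf M$ on $\mathcal U$ lie in $[m/2,3m/2]$. Thus $\mathbf 0\preceq\boldsymbol\Sigma\prec\bar\mu\mathbf I$, and the leading eigenvalue is simple with eigenvector $\mathbf z_1$. The rank is $O(n^2)$, so $\|\boldsymbol\Sigma\|_F=O(n/m)$.

The matrix $\boldsymbol\Sigma$ is rational and computable in polynomial time. To obtain a rational $\mathbf X$, take a rational $LDL^{\mathsf T}$ factorization. A positive pivot $u/u'=uu'/u'^2$ is a sum of $O(1+\log(uu'))$ rational squares, by the binary expansion of $uu'$. Each square supplies one row of $\mathbf X$.

## 6 Conclusions

For one component and a zero initial multiplier, a large constant $\rho$ guarantees convergence of SADMM when $\gamma>\lambda\sqrt d$. On the other side of this threshold, deciding convergence is PSPACE-hard however large $\rho$ is.

The hardness result concerns the exact iteration. Its orbits follow expanding branches of $f$, and we do not claim that they survive rounding errors. We also do not claim that deciding convergence lies in PSPACE, or that Theorem 1 extends to several components.

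## Appendix A: Proofs of Lemma 2 and Theorem 1

Implied constants in this appendix are absolute. Put $\mathbf e_t=\mathbf v_t-\mathbf y_t=(\boldsymbol\omega_t-\boldsymbol\omega_{t-1})/\gamma$.

**Size of the multiplier.** For $t\ge1$ we have $\boldsymbol\omega_t\in\lambda\partial\|\mathbf y_t\|_1$. So for every $\alpha\ge0$, the projection of $\boldsymbol\omega_t+\gamma\alpha\mathbf y_t$ onto $[-\lambda,\lambda]^d$ is $\boldsymbol\omega_t$. Firm nonexpansiveness of this projection gives

$$\|\mathbf e_{t+1}\|^2\le\langle\mathbf e_{t+1},\mathbf v_{t+1}-\alpha\mathbf y_t\rangle\qquad(\alpha\ge0).\tag{14}$$

Equation (2) reads

$$\mu_t\mathbf v_{t+1}=\rho\mathbf y_t+\boldsymbol\Sigma\mathbf v_{t+1}-\boldsymbol\omega_t.\tag{15}$$

For $t\ge t_0$, this gives $|\mu_t-\rho\|\mathbf y_t\||\le G$. If $\mu_t\ge2G$, then (14) with $\alpha=\rho/\mu_t$ gives $\|\mathbf e_{t+1}\|\le G/\mu_t\le1/2$. In that case $\mu_{t+1}\ge\rho/2-G\ge\rho/3\ge2G$. Since $\mu_{t_0}\ge2G$, induction yields

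$$\|\mathbf e_t\|\le3G/\rho,\qquad|\mu_t-\rho|\le4G\qquad(t\ge t_0+2).$$

Fix such a $t$. Drop the index $t$, and use primes for the index $t+1$. Put $\mathbf u=\mathbf y/\|\mathbf y\|$, $\Delta=\|\mathbf u'-\mathbf u\|$ and $E=\|\mathbf e'\|$. Then $\|\mathbf v'-\mathbf u'\|\le2E$.

**Decrease of the objective.** Rewrite (15) as

$$\mu\mathbf y'-\rho\mathbf y+\boldsymbol\omega'+(\mu-\gamma)\mathbf e'=\boldsymbol\Sigma\mathbf v',$$

and take the inner product with $\mathbf u'-\mathbf u$. The terms satisfy

$$\begin{aligned}
\langle\mu\mathbf y'-\rho\mathbf y,\mathbf u'-\mathbf u\rangle&=\tfrac12(\mu\|\mathbf y'\|+\rho\|\mathbf y\|)\Delta^2\ge(\rho-O(G))\Delta^2,\\
\langle\boldsymbol\omega',\mathbf u'-\mathbf u\rangle&\ge\lambda\|\mathbf u'\|_1-\lambda\|\mathbf u\|_1,\\
(\mu-\gamma)\langle\mathbf e',\mathbf u'-\mathbf u\rangle&\ge-4GE\Delta,\\
\langle\boldsymbol\Sigma\mathbf v',\mathbf u'-\mathbf u\rangle&\le\tfrac12(\mathbf u'^{\mathsf T}\boldsymbol\Sigma\mathbf u'-\mathbf u^{\mathsf T}\boldsymbol\Sigma\mathbf u)+\tfrac s2\Delta^2+2sE\Delta.
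\end{aligned}$$

The third line uses $\rho\ge\gamma$ and $\langle\boldsymbol\omega'-\boldsymbol\omega,\mathbf u'-\mathbf u\rangle\ge0$, which is monotonicity of the subdifferential. Hence

$$F(\mathbf u')-F(\mathbf u)\le-\rho\Delta^2+O(G)\Delta(\Delta+E).\tag{16}$$

**Decrease of the stationarity residual.** Let $\mathbf P=\mathbf I-\mathbf u\mathbf u^{\mathsf T}$. Applying $\mathbf P$ to (15) gives

$$\mathbf q=\mu\mathbf P\mathbf v'-\mathbf P\boldsymbol\Sigma(\mathbf v'-\mathbf u),\qquad\text{so}\qquad\|\mathbf q\|=O(\rho)(E+\Delta).\tag{17}$$

By (15), $\langle\mathbf u,\mathbf v'\rangle>0$. We may therefore choose $\alpha\mathbf y=\langle\mathbf u,\mathbf v'\rangle\mathbf u$ in (14), which gives $\langle\mathbf e',\mathbf P\mathbf v'\rangle\ge E^2$. Thus $\langle\mathbf q,\mathbf e'\rangle\ge\mu E^2-sE(2E+\Delta)$, and

$$\|\mathbf q-\gamma\mathbf P\mathbf e'\|^2\le\|\mathbf q\|^2-\gamma(\rho-12G)E^2+2\gamma GE\Delta.$$

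Moreover,

$$\mathbf q'-(\mathbf q-\gamma\mathbf P\mathbf e')=(\mathbf P'-\mathbf P)(\boldsymbol\Sigma\mathbf u'-\boldsymbol\omega')+\mathbf P\boldsymbol\Sigma(\mathbf u'-\mathbf u)$$

has norm at most $3G\Delta$. Together with (17), this yields

$$\|\mathbf q'\|^2\le\|\mathbf q\|^2-\gamma(\rho-12G)E^2+O(\rho G)\Delta(\Delta+E).\tag{18}$$

**A potential function.** Let $\Psi(\mathbf u,\boldsymbol\omega)=F(\mathbf u)+\|\mathbf q(\mathbf u,\boldsymbol\omega)\|^2/\rho$. For large $C_0$, inequalities (16) and (18) and Young's inequality give

$$\Psi'-\Psi\le-\tfrac\rho2\Delta^2-\tfrac\gamma2E^2.\tag{19}$$

Since $\lambda\|\mathbf u\|_1=\langle\boldsymbol\omega,\mathbf u\rangle$, we have $|\Psi|\le2G$ along the run. Summing (19) and using (17) proves (3).

For convergence we use [21, Theorem 2.9] in the following form. Let a semialgebraic function be continuous on its compact domain and $+\infty$ elsewhere. A sequence in the domain converges if each step lowers the function by at least a fixed positive multiple of its squared length, and ends at a point with a limiting subgradient bounded by a fixed multiple of its length.

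Apply this to $\Psi$ on $\{(\mathbf u,\boldsymbol\omega):\|\mathbf u\|=1,\ \boldsymbol\omega\in\lambda\partial\|\mathbf u\|_1\}$. The first condition is (19). For unit vectors $\tilde{\mathbf u}$,

$$F(\tilde{\mathbf u})\ge F(\mathbf u)-\langle\mathbf q,\tilde{\mathbf u}-\mathbf u\rangle-O(G)\|\tilde{\mathbf u}-\mathbf u\|^2.$$

So $(-\mathbf q,\mathbf 0)+\nabla\|\mathbf q\|^2/\rho$ is a subgradient, of norm at most a fixed multiple of $\|\mathbf q\|$. The second condition follows because $\|\mathbf q'\|=O(\rho)(E+\Delta)$. Thus $(\mathbf u_t,\boldsymbol\omega_t)$ converges. Since $\mathbf e_t\to\mathbf 0$ and $\mathbf q_t\to\mathbf 0$, Lemma 2 follows.

**Proof of Theorem 1.** We have $\|\boldsymbol\omega_t\|\le\lambda\sqrt d$ for all $t$. Since $\boldsymbol\omega_0=\mathbf 0$, step 4 gives $\|\mathbf y_1\|\ge1-\kappa$. Hence $\|\mathbf b_1\|\ge\rho(1-\kappa)-G\ge2G$, and Lemma 2 applies with $t_0=1$. ∎

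## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By (8), $\langle\mathbf n_U,\mathbf w_t\rangle=0$ for every unit. By (9), $\langle\mathbf o_{\ell ii'},\mathbf w_t\rangle$ vanishes unless layer $\ell$ is in phase 3, in which case it equals $\chi x_i^{(t-3)}x_{i'}^{(t-3)}$. By (10), $\mathbf K\mathbf w_t$ is therefore supported on the layer in phase 0. Its entries there are $\nu_\sigma h/m$, with $h$ evaluated at the labels of $T(\mathbf x^{(t-3)})=\mathbf x^{(t)}$.

The transition from phase 0 to phase 1 now follows from (7). The next three transitions follow from (6). The transition from phase 4 to phase 0 also follows from (6), provided that $\beta=\pm1$. The first halting state is $\mathbf x^{(3H-1)}$, and its layer reaches phase 4 at time $t_*$. This proves (i). Part (ii) follows from the estimates for $A$, $B_\beta$ and $k$.

For (iii), note that at each step every one of the five transitions is made by exactly one layer. It suffices to show that the contribution of each transition does not depend on the states held.

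Consider a unit passing from phase 4 to phase 0. Its old label has $\beta=\pm1$, so $\operatorname{clip}p_4=\beta$. With $h$ evaluated at its new label, orthogonality of $1,\sigma,\nu_\sigma$ gives the contribution

$$\sum_\sigma\pi_\sigma\Big(\sigma k+\frac{\nu_\sigma h}m-\beta\Big)^2=\theta k^2+1+\frac{h^2}{m^2}\sum_\sigma\pi_\sigma\nu_\sigma^2.$$

This depends only on the new label. In the other four transitions the label does not change. So in every transition, the contribution of a unit is a function of a single label.

The four labels of a product cell always form the set $\{\pm1\}^2$, so the total for that cell is constant. For an alarm unit, the contribution is a polynomial of degree at most two in $\beta$. Indeed, in phases 0 to 3 the argument of clip stays in a linear piece that does not depend on $\beta$. Both alarm lists have sum $0$ and sum of squares $8$, so the total for an alarm cell is constant too. ∎

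**Proof of Lemma 4.** A padding class contributes the same amount to every $N_t$ with $t\ge4$. By Lemma 3(iii), it suffices to make

$$\mathbf D=(N_2-N_1,\ N_3-N_1,\ N_4-N_1)$$

vanish. Per unit weight and up to $O(1/m)$, a padding class contributes $\zeta^2$ to $N_1$. According to the choice of $w_2$, it contributes

$$\big(1+\zeta^2,(\zeta-1)^2\big),\qquad(1,\zeta^2)\qquad\text{or}\qquad\big(1+\zeta^2,(\zeta+1)^2\big)$$

to $(N_2,N_3)$. According to the choice of $w_3$, it contributes $(\zeta-1)^2$ or $(\zeta+1)^2$ to $N_4$. The six contributions to $\mathbf D$ therefore tend to the points of

$$\{(1,1-2\zeta),\ (1-\zeta^2,0),\ (1,1+2\zeta)\}\times\{1-2\zeta,\ 1+2\zeta\}.$$

Since $\zeta>1$, these are the vertices of a prism with the origin in its interior. For large $m$, the convex hull of the six exact contributions contains a ball of fixed radius about the origin.

Start with all padding weights equal to 1, so that $\|\mathbf D\|=O(n^2)$. The ball shows that $\mathbf D$ can be cancelled by adding nonnegative weights of total size $O(n^2)$. Take an optimal vertex of the linear program that minimizes this total. Its nonzero entries are determined by a nonsingular $3\times3$ system.

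It remains to bound the denominators. The values, splitting fractions and contributions of a class depend only on its phase, label and type, or on its padding choice. They come from a fixed finite list of rational functions of $m$ with rational coefficients. They therefore have a common denominator $m^{O(1)}$. Cramer's rule gives the same kind of bound for the padding weights, and hence for $N$ and the weights of all parts. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**The run up to time $t_*$.** The iteration is odd, so we may take $\mathbf v_0=\mathbf v_1=\tau\mathbf z_1$. The first multiplier is $\rho+s>s$. We claim that

$$\boldsymbol\omega_t=\lambda\operatorname{clip}\mathbf z_t,\qquad\mathbf y_t=\tau(\mathbf z_t-\operatorname{clip}\mathbf z_t)\qquad(1\le t\le t_*).\tag{20}$$

This holds for $t=1$. If it holds for some $t<t_*$, then $\mathbf b_t=\tau(\rho+\gamma)\psi(\mathbf z_t)$. By (5),

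$$\mathbf v=\tau(\mathbf z_{t+1}-\operatorname{clip}\mathbf z_t)=\tau(\mathbf I+\mathbf M)\psi(\mathbf z_t)$$

is a unit vector in $\mathcal W$. By (13), $(\bar\mu\mathbf I-\boldsymbol\Sigma)\mathbf v=\mathbf b_t$. Since $\bar\mu>s$, $\mathbf v$ is the unique minimizer in step 2. Finally, $\boldsymbol\omega_t+\gamma\mathbf v=\lambda\mathbf z_{t+1}$, which gives (20) at $t+1$.

For $t<t_*$, all entries of $\mathbf z_t$ have magnitude at most $\zeta+O(1/m)$. By (12),

$$\|\mathbf y_t\|\le\theta(\zeta-1)+O(1/m)=1-\theta+O(1/m)\le2/3.$$

This proves part (ii) of Theorem 2.

**The halting step.** Suppose that $H<\infty$. Let $\mathcal J_i$ consist of all features in the alarm cells of bit $i$. Let $\mathcal J$ consist of the features in the exceptional units of Lemma 3(ii). These units belong to triggered bits and have total weight 2 or 4. Thus $\tau\sqrt{|\mathcal J|}=\Theta(1/n)$.

The space $\mathcal U$ is invariant under $\boldsymbol\Sigma$ and under entrywise maps. As long as $\|\mathbf b_t\|>s$, step 2 therefore has a unique solution and the iterates remain in $\mathcal U$. Since $s=O(n^{-3})$ and every class has $\Omega(d/n^2)$ features,

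$$\|\boldsymbol\Sigma\mathbf v\|_\infty=O(\tau/n^2)\qquad\text{for unit }\mathbf v\in\mathcal U.\tag{21}$$

At time $t_*$, the entries of $\mathbf b_t$ have magnitude $\Theta(\tau)$ on $\mathcal J$ and $O(\tau/m)$ elsewhere. Hence $\mu_{t_*}\ge\|\mathbf b_{t_*}\|=\Omega(1/n)$, which exceeds $\bar\mu$. By (2) and (21), the entries of $\mathbf v_{t_*+1}$ outside $\mathcal J$ are $O(\tau/n)$. Steps 3 and 4 imply $|\mathbf y_t|\le|\mathbf v_t|$ entrywise. So for some constant $C_1$, the conditions

$$\|(\mathbf v_t)_{\mathcal J}\|\ge\tfrac45,\qquad\|(\mathbf y_t)_{\mathcal J^c}\|_\infty\le C_1\tau/n\tag{22}$$

hold at $t=t_*+1$.

**Convergence after halting.** Assume (22) at time $t$. The entries of $\mathbf v_t-\mathbf y_t$ have magnitude at most $2\tau$. Using (12) and $\theta\gamma\le\rho/2$, we obtain

$$\|(\mathbf b_t)_{\mathcal J}\|\ge\tfrac45\rho-O(1/n),\qquad\|(\mathbf b_t)_{\mathcal J^c}\|\le\tfrac12\rho+O(1/n).$$

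Since also $\|\mathbf y_t\|\le1$, we have $3\rho/4\le\|\mathbf b_t\|\le\mu_t\le2\rho$. By (2),

$$\|(\mathbf v_{t+1})_{\mathcal J}\|\ge\frac{\|(\mathbf b_t)_{\mathcal J}\|-s}{\|\mathbf b_t\|+s}\ge\frac{0.8}{\sqrt{0.89}}-O(1/n)>\frac45.$$

Next,

$$\boldsymbol\omega_t+\gamma\mathbf v_{t+1}=\Big(1-\frac\gamma{\mu_t}\Big)\boldsymbol\omega_t+\frac\gamma{\mu_t}(\rho\mathbf y_t+\boldsymbol\Sigma\mathbf v_{t+1}).$$

For $j\notin\mathcal J$, the $j$th entry has magnitude at most

$$\Big(1-\frac{\gamma}{2\rho}\Big)|\omega_{t,j}|+O(\tau/n)<\lambda.\tag{23}$$

This entry is not clipped, so $y_{t+1,j}=0$. Thus (22) holds at all later times.

The left side of (23) also bounds $|\omega_{t+1,j}|$. Hence $\|(\boldsymbol\omega_t)_{\mathcal J^c}\|_\infty=O(\tau/n)$ for all large $t$. Since $\|(\boldsymbol\omega_t)_{\mathcal J}\|\le\lambda\sqrt{|\mathcal J|}$, eventually $s+\|\boldsymbol\omega_t\|\le G$ with $G=O(1/n)$. For large $n$, Lemma 2 applies. The run converges to a stationary point supported in $\mathcal J$. This proves parts (i) and (iii).

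**The bounds (4).** Both $\|\boldsymbol\Sigma\|_F$ and $\lambda$ tend to zero as $n$ grows. If $d<\lceil\kappa_0^2/\tau^2\rceil$, append zero columns to $\mathbf X$ until equality holds. By (2), the new entries of all iterates are zero. By (12), the resulting $\kappa$ tends to $\kappa_0$. Theorem 2 follows. ∎

**Proof of Corollary 1.** Take a layered circuit of fan-in two that computes one step of a polynomial-space Turing machine, and identify its output layer with its input layer. Initialize the input layer with the starting configuration, and every intermediate gate with its value on that configuration. Updating all gates in parallel gives a network of polynomial size. Its input layer runs through the configurations of the machine, with repetitions.

For (a), let bit 2 copy the accepting flag and keep bit 3 at $-1$. If the machine accepts, the run converges. Otherwise $\|\boldsymbol\omega_t-\boldsymbol\omega_{t-1}\|\ge\gamma/3$ for all $t\ge1$.

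For (b), use a machine that always halts, and let bit 3 copy the rejecting flag. The limit is supported in $\mathcal J_2$ if the machine accepts and in $\mathcal J_3$ if it rejects.

For (c), use a binary counter. It gives $2^{n^{\Omega(1)}}\le H<\infty$, while $d=n^{O(1)}$.

For $r>1$, append to $\boldsymbol\Sigma$ a diagonal block with $r-1$ distinct rational entries in $(s,\bar\mu)$. The SVD initialization consists of $\mathbf v_0$ and the new coordinate vectors. Run Algorithm 1 separately from each of them. The run from $\mathbf v_0$ is unchanged, because all its multipliers are at least $\bar\mu$. In every other run, $\mathbf b_t$ is the starting coordinate vector times a number at least $\rho(1-\tau)-\lambda>\bar\mu$, so $\mathbf v_t$ stays at that vector.

The objective of the manifold step is a sum over columns. Its columnwise minimizers are unique and mutually orthogonal, so together they form its unique minimizer on the Stiefel manifold. Parts (a) and (c) follow. ∎
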